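# On the Limits of Averaging Sketched Solutions of Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several randomized methods for inverse problems compress the $k$ data to $N$ linear combinations, solve the compressed problem, and average $M$ independent solutions. We ask how well such an average can approximate the maximum a posteriori point when the sketch may be chosen adaptively and processed in any way that gives an output with bounded first moment. For smooth problems with $n$ parameters whose cost has a single, nondegenerate critical point, there is an exact threshold. If $N\ge\min(k,n+1)$, the bias can be made arbitrarily small on every uniformly bounded and uniformly nondegenerate class of problems. Otherwise, as the class grows, the least worst-case bias tends to that of returning the prior mean. It is positive even for problems with a convex misfit. Above the threshold, convergence is slow: for fixed $N\ge n+1$ and forward maps with $s+1$ bounded derivatives, the best root mean square error that holds uniformly in $k$ has exact order $(\log M)^{-s}$. If several local minima are allowed, no $N<k$ removes the bias, even when $n=1$.

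**Keywords:** randomized misfit, sketching, model averaging, minimax bias, Cayley operator

## 1 Introduction

In a Bayesian inverse problem with Gaussian noise and a Gaussian prior, parameters $u\in\mathbb R^n$ are inferred from data $d\in\mathbb R^k$ through a forward map $F$. After an affine change of variables, both covariances are the identity and the prior mean is zero. The maximum a posteriori (MAP) point $u^{\rm MAP}$ then minimizes

$$
J(u)=\tfrac12|r(u)|^2+\tfrac12|u|^2,\qquad r(u):=F(u)-d .
$$

When $k$ is large, the randomized misfit approach (RMA) [2] replaces the residual $r$ by a few random linear combinations of its entries. The randomized MAP approach (RMAP) [3] perturbs the data and the prior mean, and solves many perturbed problems in parallel.

Wittmer, Krishnanunni, Nguyen and Bui-Thanh [1] place both methods in one stochastic optimization framework. They analyze the minimizer of an average of random costs and obtain an error bound with the Monte Carlo rate. In [1, §3.2] they also propose the combined method

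$$
\frac1M\sum_{i=1}^M\ \operatorname*{arg\,min}_u\left[\frac1{2N}\sum_{j=1}^N\big((\varepsilon^{j})^T(d+\sigma^i-F(u))\big)^2+\frac12|u-\delta^i|^2\right],\tag{1}
$$

which averages minimizers instead. Their variant RMA+RMAP$_1$ draws one fresh sketch vector for each solve, and RMA+RMAP$_2$ shares $N$ vectors among the solves. Convergence is asserted under an assumed interchange of minimization and expectation, with the caution that the first variant is probably inaccurate. This raises the question studied here. If each solve draws $N$ fresh sketch vectors and may do anything with them, how large must $N$ be for the average to reach $u^{\rm MAP}$, and how fast can it converge?

For linear problems the bias of averaged sketches has been studied extensively [4, 5]. Corrections include surrogate sketches adapted to the matrix [6], sparse sketches with small bias [7], rescaled regularization [8], and functional estimation [9]. For smooth convex losses, Zhang, Duchi and Wainwright [10] bound the error of averaged empirical minimizers as the local sample size grows. Shamir, Srebro and Zhang [11] give lower bounds for such particular estimators. Bias can also be removed by leaving the form (1), using unbounded random sample sizes [12] or weights normalized across the solves [13]. We know of no earlier determination of the necessary sketch size, or of the optimal rate in $M$, for nonlinear forward maps.

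*Our main contribution is to determine both, with lower bounds that cover arbitrary processing of an adaptive sketch.* For the classes of smooth unimodal problems defined in Section 2, the threshold is exactly $\min(k,n+1)$ (Theorems 4 and 7). For fixed $N\ge n+1$, the optimal error uniformly in $k$ has order $(\log M)^{-s}$ (Corollary 10). Without unimodality the threshold is $k$ (Theorem 11).

The proofs adapt several established ideas. Determinantal differential operators describe the range of matrix Radon transforms [14], and rotation invariance handles adaptivity in matrix-vector lower bounds [15]. We combine these with the Hunt–Stein invariance argument [16]. The upper bound uses a signed Kac counting formula [17] and unbiased estimation of polynomial approximations, as in [18]. The new observation there is that the counting formula can be estimated from only $n+1$ sketch vectors.

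## 2 A common framework for averaged randomized solutions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed ball of radius $2$ about the origin of $\mathbb R^n$. The integers $n,k,N,s$ are at least $1$.

For $R\ge1$, the class $\mathcal U_R$ of *unimodal problems* consists of the pairs $(F,d)$ such that:

1. $F$ is $C^{s+1}$, and $|\partial^\alpha r|\le R$ on $\mathbb B$ for $0\le|\alpha|\le s+1$;
2. $J$ has a unique minimizer, and $|u^{\rm MAP}|\le1$;
3. $\nabla^2J\succeq I/R$ within distance $1/R$ of $u^{\rm MAP}$, and $|\nabla J|\ge R^{-2}$ on the rest of $\mathbb B$.

The last condition quantifies the requirement that $J$ have a single critical point in $\mathbb B$ and that this point be nondegenerate. Let $\mathcal C_R\subset\mathcal U_R$ be the subclass for which the misfit $|r|^2$ is convex on $\mathbb R^n$. Both classes increase with $R$.

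A *rule of size $N$* is a measurable randomized procedure that knows $d$ and selects vectors $\varepsilon^1,\dots,\varepsilon^N\in\mathbb R^k$ one at a time. After selecting $\varepsilon^j$, it receives the whole function $u\mapsto(\varepsilon^j)^TF(u)$. It finally returns $\hat u\in\mathbb R^n$. Its computation is unrestricted.

A rule is *admissible* on a class $\mathcal P$ if $\sup_{\mathcal P}\mathbb E|\hat u|<\infty$. Each solve in (1) is admissible on $\mathcal U_R$ under the moment assumptions of [1], as one sees by comparing its optimal cost with the cost at $u=0$.

With $\hat u^1,\hat u^2,\dots$ denoting independent runs of one rule, define

$$
b_N(\mathcal P):=\inf\sup_{\mathcal P}\big|\mathbb E\hat u-u^{\rm MAP}\big|,
\qquad
e_{N,M}(\mathcal P):=\inf\sup_{\mathcal P}\bigg(\mathbb E\Big|\frac1M\sum_{i=1}^M\hat u^i-u^{\rm MAP}\Big|^2\bigg)^{1/2}.
$$

Both infima range over admissible rules of size $N$. The rule may depend on the class and, in the second infimum, on $M$. By the law of large numbers, $b_N$ measures the error left after averaging infinitely many solutions. Returning the prior mean shows that $b_N(\mathcal U_R)\le1$.

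## 3 Asymptotic analysis below the threshold

### 3.1 A differential equation satisfied by every rule

Put $m=N+1$ and suppose that $m\le k$. The problems in this section have the form

$$
d=0,\qquad F(u)=Xb(u),\qquad X\in\mathbb R^{m\times m},\tag{2}
$$

padded with $k-m$ zero entries, where $b:\mathbb R^n\to\mathbb R^m$ is a fixed smooth map. The answer to a query is then determined by one product $\varepsilon^TX$. Let $\Omega:=\det(\partial/\partial X_{ij})$ be Cayley's operator. For square matrices $V$ and $B$, the chain rule gives

$$
\Omega[w(VXB)]=\det V\,\det B\,(\Omega w)(VXB).\tag{3}
$$

**Proposition 1 (Equation for the mean).** *Let $f(X)$ be one coordinate of the mean output of a rule of size $m-1$ on the problem (2). If $w\in C_c^\infty(\mathbb R^{m\times m})$ and $\mathbb E|\hat u|$ is bounded on the support of $\Omega w$, then $\int f\,\Omega w\,dX=0$.*

*Proof.* By Fubini's theorem we may fix the internal randomness of the rule. By Gram–Schmidt, adding queries if necessary, we may assume that it makes exactly $m-1$ orthonormal queries in $\mathbb R^m$. Complete them to the columns of $V\in SO(m)$ and put $Y=V^TX$. Both $V$ and the output coordinate $z$ are functions of the first $m-1$ rows $Y'$ of $Y$.

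If $X$ is standard Gaussian, then each row of $Y$ is standard Gaussian conditionally on the earlier rows. Thus $X\mapsto Y$ preserves Gaussian measure. It also preserves the Frobenius norm, and hence Lebesgue measure. With $y_m$ denoting the last row of $Y$,

$$
\int z\,\Omega w\,dX=\int z(Y')\int(\Omega w)\big(V(Y')Y\big)\,dy_m\,dY' .
$$

In the inner integral $V$ is constant, so by (3) the integrand is $\Omega[w(V\,\cdot)](Y)$. Every term of $\Omega$ contains a derivative in the last row. The inner integral therefore vanishes. ∎

For functions of a symmetric $m\times m$ matrix $Q$, set $D_m:=\det\big(\tfrac{1+\delta_{ij}}2\,\partial/\partial Q_{ij}\big)$. Then $D_me^{\operatorname{tr}\Theta Q}=\det\Theta\;e^{\operatorname{tr}\Theta Q}$ for symmetric $\Theta$. The next identities are of classical Cayley type; compare [19].

**Proposition 2 (Reduction identities).** *For smooth $\phi$,*

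$$
\Omega[\phi(X^TX)]=2^m\det X\,(D_m\phi)(X^TX).\tag{4}
$$

*If $m\ge2$ and $Q=\begin{pmatrix}a&p^T\\p&C\end{pmatrix}$ with $a>0$, then for smooth $\phi$,*

$$
D_m\big[\phi(C-pp^T/a)\big]=\frac{m-1}{2a}\,(D_{m-1}\phi)(C-pp^T/a).\tag{5}
$$

*Proof.* Linear combinations of exponentials match any finite Taylor expansion at a point, so it suffices to take $\phi=e^{\operatorname{tr}(\Theta\,\cdot)}$.

In (4), $\phi(X^TX)$ is the product of $e^{x^T\Theta x}$ over the rows $x$ of $X$. Each term of $\Omega$ differentiates each row once, so $\Omega$ multiplies this function by $\det(2X\Theta)$.

In (5), the function is $\exp(\operatorname{tr}\Theta C-p^T\Theta p/a)$. Expansion along the first row and column shows that $D_m$ acts on it as $\det\Theta\,\partial_a-\frac14\partial_p^T\operatorname{adj}(\Theta)\,\partial_p$. This multiplies it by

$$
\det\Theta\left[\frac{p^T\Theta p}{a^2}-\frac14\left(\frac{4p^T\Theta p}{a^2}-\frac{2(m-1)}a\right)\right]=\frac{m-1}{2a}\det\Theta .\qquad∎
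$$

For invertible $X$, project the last two columns onto the orthogonal complement of the first $m-2$ columns, and let $S(X)$ be the $2\times2$ Gram matrix of the projections. This is an iterated Schur complement of $X^TX$. Proposition 2 gives

$$
\Omega(\phi\circ S)=\gamma\cdot(D_2\phi)\circ S,\qquad 
D_2=\frac{\partial^2}{\partial S_{11}\partial S_{22}}-\frac14\frac{\partial^2}{\partial S_{12}^2},\tag{6}
$$

where $\gamma$ is smooth and nowhere zero on $GL_m$.

### 3.2 Failure with at most $n$ sketch vectors

Write $X=[A,c]$, with $c$ the last column, and let $v(X):=\arg\min_{v\in\mathbb R^N}|Av-c|$. Eliminating the first $N-1$ coefficients gives $v_N=S_{12}/S_{11}$.

**Lemma 3 (The sign of a regression coefficient).** *If $f\in L^\infty(GL_m)$ and $\Omega f=0$ in the sense of distributions, then $\|f-\operatorname{sign}v_N\|_\infty\ge1$.*

*Proof.* Let $\beta=\|f-\operatorname{sign}v_N\|_\infty$, and let $\mathcal K$ be the set of all bounded solutions of the equation within distance $\beta$ of $\operatorname{sign}v_N$. It is nonempty, convex and weak-$*$ compact.

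Let $\mathcal B$ be the group of upper triangular matrices with positive diagonal whose lower right $2\times2$ block is the identity. The substitutions $X\mapsto OXB$, with $O\in O(m)$ and $B\in\mathcal B$, preserve $S$. By (3), they preserve $\mathcal K$.

Averaging over $O(m)$ shows that $\mathcal K$ has $O(m)$-invariant members. These form a compact convex set on which $\mathcal B$ acts by continuous affine maps. Since $\mathcal B$ is solvable, the Markov–Kakutani theorem, applied along its derived series, gives a fixed point. We may thus assume that $f$ is invariant under both groups.

The QR factorization gives smooth coordinates $X=O\operatorname{diag}(I,Z)B$ on $GL_m$, where $Z$ is the $2\times2$ Cholesky factor of $S(X)$. The two groups translate the coordinates $O$ and $B$. By Fubini's theorem, $f=\phi\circ S$ almost everywhere for a bounded $\phi$. Since $S$ is a submersion onto the positive definite cone, (6) extends to distributions and implies $D_2\phi=0$.

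Choose a smooth probability density $\chi$ with compact support in $(1,2)^2$. For $|t|<1$, let $\Phi(t)$ be the integral of $\phi$ against $\chi(S_{11},S_{22})$ at $S_{12}=t$. Integrating by parts in $D_2\phi=0$ shows that the distributional derivative $\Phi''$ is bounded. Hence $\Phi$ has a continuous version. But $|\Phi(t)-\operatorname{sign}t|\le\beta$ almost everywhere, so continuity at zero forces $\beta\ge1$. ∎

**Theorem 4 (Bias below the threshold).** *Suppose that $N<\min(k,n+1)$. Then:*

1. *$b_N(\mathcal U_R)\to1$ as $R\to\infty$;*
2. *$b_N(\mathcal C_R)>0$ for all sufficiently large $R$.*

*Proof.* Let $y=(u_1,\dots,u_N)$ and let $h$ be a smooth diffeomorphism of $\mathbb R^N$. Consider the problems of the form (2) given by

$$
F(u)=t\,(Ah(y)-c),\qquad X=[A,c]\in K,
$$

where $K\subset GL_m$ is compact. Assume that $y_0(X):=h^{-1}(v(X))$ has norm at most $1$ on $K$.

The remaining coordinates of $u$ enter only through the prior. In the variable $y$, the cost divided by $t^2$ is $J_0(y)+|y|^2/(2t^2)$, with $J_0=\frac12|Ah-c|^2$. The only critical point of $J_0$ is its nondegenerate minimizer $y_0$. Comparison with $y_0$ shows that every minimizer of $J$ has norm at most $|y_0|$.

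As $t\to\infty$, the added term tends to zero in $C^2$ on bounded sets. Thus, for large $t$, the cost $J$ has a single critical point in $\mathbb B$. This point is nondegenerate and tends to $(y_0,0)$ uniformly on $K$. For each such $t$, compactness places the whole family in one class $\mathcal U_R$.

For the first assertion, take

$$
h(y)=\big(y_1/\delta,\dots,y_{N-1}/\delta,\ \theta(y_N)\big),
$$

where $\theta$ is an odd increasing diffeomorphism with $\theta(1-2\delta)=\delta$ and $\theta(1-\delta)=1/\delta$. For small $\delta$, depending on $K$, we have $|y_0|^2\le\delta^2|v|^2+(1-\delta)^2<1$. As $\delta\to0$, the last coordinate of $y_0$ tends to $\operatorname{sign}v_N$.

Suppose that $b_N(\mathcal U_R)<\beta<1$ for every $R$. Exhaust $GL_m$ by the interiors of increasing compact sets $K_i$. Choose $\delta_i$ and then $t_i$ so that the $N$th coordinate $g_i(X)$ of the MAP point tends to $\operatorname{sign}v_N$ pointwise. Proposition 1 supplies functions $f_i$ with $\Omega f_i=0$ and $|f_i-g_i|\le\beta$ on the interior of $K_i$. Extend them by zero. They are bounded by $2$, and a weak-$*$ limit point contradicts Lemma 3. Monotonicity in $R$ finishes this part.

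For the second assertion, take $h(y)=y+\delta\chi(y)y_N^2e_N$, where $\chi\in C_c^\infty$ equals $1$ near the origin. If $\delta>0$ is small and $K$ is a small closed ball about $X=I$, then $J_0$ is convex on $\mathbb R^N$. Moreover, the last coordinate of $y_0$ is $\zeta(v_N)$, where $\zeta$ is the local inverse of $x+\delta x^2$. By (6),

$$
\Omega[\zeta(v_N)]=-\frac{\gamma\,\zeta''(v_N)}{4S_{11}^2}\ne0 .
$$

Hence $\int u_N^{\rm MAP}\,\Omega w\ne0$ for some test function $w$ supported in $K$ and some large $t$. By Proposition 1, every admissible rule has worst-case bias at least $|\int u_N^{\rm MAP}\,\Omega w|/\int|\Omega w|$ on this family. ∎

In particular, when $k\ge2$, no choice of distributions or of local solver makes the one-vector method RMA+RMAP$_1$ consistent on all the classes $\mathcal C_R$ while keeping it admissible.

## 4 Sketch, debias, then average

We now construct a rule of size $n+1$. The first ingredient is unbiased estimation of polynomials in a Gram matrix. Existence of these estimators is classical Wishart theory [20]. We give a short proof that includes the norm bound we need.

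**Proposition 5 (Polynomials in a Gram matrix).** *Let $p$ be a monomial of degree $\ell\ge1$ in the entries of a symmetric $m\times m$ matrix. There is a polynomial $P$ on $\mathbb R^{m\times m}$ such that, for every $k$, every $Y\in\mathbb R^{k\times m}$ and a standard Gaussian $\Xi\in\mathbb R^{k\times m}$,*

$$
\mathbb EP(\Xi^TY)=p(Y^TY),\qquad \|P(\Xi^TY)\|_{L^2}\le\big(C_m\|Y\|_F^2\big)^\ell .
$$

*Proof.* Identify homogeneous polynomials of degree $2\ell$ on $\mathbb R^{m\times m}$ with symmetric tensors, with the Euclidean tensor norm. Then $|P(Z)|\le\|P\|\,\|Z\|_F^{2\ell}$. Let $\mathcal H$ be the subspace invariant under $Z\mapsto OZ$ for $O\in O(m)$. With $G$ a standard Gaussian $m\times m$ matrix, define $\mathcal T:\mathcal H\to\mathcal H$ by $(\mathcal TP)(Z)=\mathbb EP(GZ)$.

For $P\in\mathcal H$ we have $P(GZ)=P((G^TG)^{1/2}Z)$. This substitution acts on tensors as a tensor power of a positive semidefinite operator. Consequently,

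$$
\langle\mathcal TP,P\rangle\ge\mathbb E\,\sigma_{\min}(G)^{2\ell}\,\|P\|^2\ge c_m^\ell\,\ell!\,\|P\|^2 .
$$

The last step uses the independence of $\|G\|_F$ and $G/\|G\|_F$, the bound $\mathbb E\|G\|_F^{2\ell}\ge\ell!$, and Jensen's inequality with $c_m=\mathbb E[\sigma_{\min}(G)^2/\|G\|_F^2]>0$.

The polynomial $P_0(Z)=p(Z^TZ)$ lies in $\mathcal H$ and has norm at most $m^{\ell/2}$. Put $P=\mathcal T^{-1}P_0$. Since $\Xi^TY$ has the law of $G(Y^TY)^{1/2}$, the mean is as claimed. Finally, Jensen's inequality for a weighted sum of squared Gaussians gives $\mathbb E\|\Xi^TY\|_F^{4\ell}\le(4\ell m\|Y\|_F^2)^{2\ell}$. The norm bound follows from $\ell^\ell\le e^\ell\ell!$. ∎

In the rest of this section, $C$ denotes constants that depend only on $n,s,R$. Write $r_a=\partial_ar$ and $r_{ab}=\partial_a\partial_br$, so that

$$
\partial_aJ=u_a+\langle r,r_a\rangle,\qquad 
\partial_a\partial_bJ=\delta_{ab}+\langle r_a,r_b\rangle+\langle r,r_{ab}\rangle .\tag{7}
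$$

These expressions involve about $n^2/2$ vectors. A direct use of Proposition 5 would need as many queries, which the next lemma avoids.

**Lemma 6 (Estimating the counting density).** *For each multi-index $\alpha$ and each $u\in\mathbb B$, the quantity $(\nabla J(u))^\alpha\det\nabla^2J(u)$ has an unbiased estimator based on $n+1$ independent standard Gaussian queries. It is a fixed polynomial in $u$ and the sketches of $r,r_a,r_{ab}$ at $u$. On $\mathcal U_R$, its $L^2$ norm is at most $C^{|\alpha|+1}$.*

*Proof.* Use (7) to expand the quantity into monomials in the inner products. Each has degree at most $|\alpha|+n$, and the absolute values of the coefficients sum to at most $C^{|\alpha|+1}$. All monomials can share the same queries, so we treat one at a time.

A monomial with no second derivative involves only the $n+1$ vectors $r,r_1,\dots,r_n$. Proposition 5 applies to it.

In any other monomial, one of the $n$ determinant entries supplies a factor $\langle r,r_{ab}\rangle$. There are therefore at most $n-1$ factors $\langle r_a,r_b\rangle$. Estimate each by $(\varepsilon^Tr_a)(\varepsilon^Tr_b)$, using its own query. What remains is a product $\prod_{i=1}^\ell\langle r,w_i\rangle$, with each $w_i$ a first or second derivative of $r$. Polarization gives

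$$
\prod_{i=1}^\ell\langle r,w_i\rangle=\frac{\ell^\ell}{2^\ell\,\ell!}\sum_{\xi\in\{\pm1\}^\ell}\xi_1\cdots\xi_\ell\,\Big\langle r,\frac1\ell\sum_i\xi_iw_i\Big\rangle^{\ell}.
$$

Each summand involves only two vectors, both of norm at most $R$. By Proposition 5, the same two further queries estimate all the summands. The estimates of the different factors are independent, so their means and their $L^2$ norms multiply. At most $(n-1)+2$ queries have been used. ∎

**Theorem 7 (Convergence at the threshold).** *For every odd $j\ge1$ there is a rule with $n+1$ independent standard Gaussian queries such that, on $\mathcal U_R$ and for every $k$,*

$$
|\mathbb E\hat u-u^{\rm MAP}|\le Cj^{-s},\qquad \mathbb E|\hat u|^2\le C^j .
$$

*Consequently, $b_N(\mathcal U_R)=0$ if $N\ge\min(k,n+1)$, and $e_{N,M}(\mathcal U_R)\le C(\log M)^{-s}$ if $N\ge n+1$ and $M\ge3$.*

*Proof.* We first construct a polynomial kernel of Jackson type. With $T_j$ the Chebyshev polynomial, let

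$$
\kappa(y)=\prod_{a=1}^n\left(\frac{T_j(y_a/j)}{y_a}\right)^{2(n+s)},\qquad y\in[-j,j]^n .
$$

This is a polynomial because $j$ is odd. The identity $|T_j(\sin\theta)|=|\sin j\theta|$ shows that each quotient has absolute value at most $\min(1,1/|y_a|)$, and at least $2/\pi$ when $|y_a|\le1$.

Let $p_j$ represent evaluation at zero on the polynomials of degree less than $s$, in the inner product with weight $\kappa$. Since $\kappa$ is bounded below on $[-1,1]^n$, equivalence of norms gives $\|p_j\|_\kappa^2=p_j(0)\le C\|p_j\|_\kappa$. Hence the coefficients of $p_j$ are bounded independently of $j$.

Put $L=2+R^2$, so that $\nabla J(\mathbb B)\subset[-L,L]^n$, and let $q(g)=(j/L)^n(\kappa p_j)(jg/L)$. On this cube,

$$
|q(g)|\le\frac{Cj^n}{(1+j|g|)^{n+s+1}},\qquad 
\int_{[-L,L]^n}q\,p=p(0)\quad\text{whenever }\deg p<s.\tag{8}
$$

The degree of $q$ is at most $Cj$. The absolute values of its coefficients sum to at most $C^j$, because those of $T_j$ sum to at most $3^j$.

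Now consider

$$
\bar u:=\int_{\mathbb B}u\;q(\nabla J(u))\,\det\nabla^2J(u)\,du .
$$

Define $\hat u$ by replacing each monomial term of the integrand with its estimator from Lemma 6. The same $n+1$ queries serve for all $u$. Minkowski's inequality gives $\mathbb E|\hat u|^2\le C^j$, and Fubini's theorem gives $\mathbb E\hat u=\bar u$.

By condition 3 in the definition of $\mathcal U_R$, each $g$ with $|g|<R^{-2}$ has exactly one preimage $\Psi(g)$ in $\mathbb B$ under $\nabla J$. Indeed, $J-\langle g,\cdot\rangle$ is strongly convex on the ball of radius $1/R$ about $u^{\rm MAP}$, and its outward derivative on the boundary is positive. The map $\Psi$ has derivatives through order $s$ bounded by $C$, and $\Psi(0)=u^{\rm MAP}$. Where $|\nabla J|\ge R^{-2}$, the integrand is $O(j^{-s-1})$ by (8). A change of variables therefore gives

$$
\bar u=\int_{|g|<R^{-2}}\Psi(g)\,q(g)\,dg+O(j^{-s-1}).
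$$

Replace $\Psi$ by its Taylor polynomial of degree $s-1$, and extend the integral to $[-L,L]^n$. By (8), this changes the value by $O(j^{-s})$, and the resulting integral equals $\Psi(0)$. The bias bound follows.

Letting $j\to\infty$ gives $b_N=0$ for $N\ge n+1$. If $N\ge k$, a rule can read all of $F$ and return $u^{\rm MAP}$. Finally, the mean square error of the average is at most $C^2j^{-2s}+C^j/M$. Take the largest odd $j$ with $C^j\le\sqrt M$, or $j=1$ if there is none. ∎

**Remark 8.** The failure at $N=n$ in Theorem 4 is caused by nonlinearity. If $F(u)=Au$, Proposition 5 estimates $\operatorname{tr}(A^TA)^{j+1}$ without bias from $n$ queries. Differentiating that polynomial identity in $A$ along $de_a^T$ gives an unbiased estimator of $2(j+1)[(A^TA)^jA^Td]_a$. Polynomial approximation of $1/(1+x)$ then shows that $b_n=0$ on every bounded class of linear problems.

## 5 Non-asymptotic lower bound

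The logarithm in Theorem 7 comes from an exponentially large variance. We show next that no rule avoids this cost when the data dimension is large.

**Theorem 9 (Lower bound for every sketch size).** *There are constants $c,C>0$, depending only on $s$, with the following property. Let $R\ge4$, $M\ge3$ and $\Lambda=\log M+\sqrt{N\log M}$. If $k\ge C\Lambda^{2s+1}$, then*

$$
e_{N,M}(\mathcal C_R)\ge c\,\Lambda^{-s}.
$$

*Proof.* Put $\lambda=\log M$ and $\omega=200\Lambda$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-1,1]$. For a small constant $a=a(s)\le1/5$, let

$$
\eta(x)=a\,\omega^{-s-1}\chi(x)\sin\omega x,\qquad \tau=\tfrac12a\,\omega^{-s}.
$$

The $C^{s+1}$ norm of $\eta$ is $O(a)$. For $|t|\le1/4$ and $U\in\mathbb R^{k\times3}$, take $d=0$ and

$$
F(u)=U\,\big(u_1-t,\ 1,\ \sqrt{1+2\eta(u_1)}\big)^T .
$$

If $U^TU=I$, the first coordinate $x(t)$ of the MAP point solves $x=t/2-\tau\cos\omega x$. Thus

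$$
\big|x(t)-t/2+\tau\cos(\omega t/2)\big|\le\omega\tau^2\le\tau/10 .\tag{9}
$$

Call $U$ *good* if $\|U^TU-I\|\le c_0\tau$, with $c_0$ a small constant. Passing from an isometry to a good $U$ changes $\nabla^2J$ everywhere, and $\nabla J$ on $\mathbb B$, by $O(c_0\tau)$. For small $a$ and $c_0$, every good $U$ therefore gives a problem in $\mathcal C_4$ with $|u_1^{\rm MAP}-x(t)|\le\tau/10$.

Suppose that the average of $M$ runs of some rule has root mean square error at most $\tau/10$ on $\mathcal C_R$. One run then has bias at most $\tau/10$ and variance at most $M\tau^2/100$. Let $Z$ be its first coordinate, clipped to $[-H,H]$ with $H=30M/\tau$. For good $U$, clipping changes the mean by at most $\mathbb E\hat u_1^2/H\le\tau/10$.

Now give $U$ independent $\mathcal N(0,1/k)$ entries. Gaussian concentration gives $\mathbb P(\|U^TU-I\|>x)\le C_1e^{-c_1kx^2}$ for $0<x\le1$ [21, Theorem 4.6.1]. Since $\log(H/\tau)=O(\Lambda)$, the assumption on $k$ makes $U$ good except with probability $\tau^2/H^2$. The exceptional event contributes at most $\tau/10$ to $|\mathbb EZ-x(t)|$.

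Let $f(t)=\mathbb E_tZ$, where the expectation includes $U$. Adding the five errors of size $\tau/10$, including (9), and using $|x(0)|\le\tau$, we obtain

$$
\big|f(t)-t/2+\tau\cos(\omega t/2)\big|\le\tau/2,\qquad \mathbb E_0Z^2\le9M\tau^2 .\tag{10}
$$

As in Proposition 1, assume that the queries are orthonormal. The vectors $\sqrt k\,U^T\varepsilon^j$ are then independent standard Gaussian triples $(g_1,g_2,g_3)$, even under adaptive selection. Each answer is a fixed function of $(g_1,y,g_3)$, where $y=g_2-tg_1$. Therefore

$$
f(t)=\mathbb E_0[ZL_t],\qquad L_t=\prod_{j=1}^N\exp\big(-tg_1^jy^j-\tfrac12t^2(g_1^j)^2\big).
$$

For complex $z$ with $|z|<1/\sqrt2$, Gaussian integration gives $\mathbb E_0|L_z|^2=(1-2|z|^2)^{-N/2}$. Hence $f$ extends holomorphically to that disc. Put $\rho=\lambda/(2\Lambda)$, so that $\rho\le1/2$ and $N\rho^2\le\lambda/4$. By Cauchy–Schwarz and (10),

$$
|f(z)|\le3\tau\sqrt M\,e^{N\rho^2}\le3\tau e^{\lambda}\qquad(|z|\le\rho).
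$$

Let $p$ be the Taylor polynomial of $f$ of degree $\ell=\lceil6\lambda\rceil$. Cauchy's estimates give $|f-p|\le3\tau e^\lambda2^{-\ell}<\tau/2$ on $[-\rho/2,\rho/2]$. By (10), the polynomial $p(t)-t/2$ alternates in sign at the extrema of $\cos(\omega t/2)$ in this interval. Its number of zeros is therefore at least

$$
\frac{\omega\rho}{2\pi}-2=\frac{50\lambda}{\pi}-2>\ell ,
$$

which is impossible. ∎

**Corollary 10 (Optimal rate).** *Fix $n$, $s$, $R\ge4$ and $N\ge n+1$. As $M\to\infty$,*

$$
\sup_k e_{N,M}(\mathcal C_R)\ \asymp\ \sup_k e_{N,M}(\mathcal U_R)\ \asymp\ (\log M)^{-s}.
$$

This follows from Theorems 7 and 9. For fixed $N$, the lower bound already holds when $k$ is a constant multiple of $(\log M)^{2s+1}$.

## 6 Problems with several local minima

Unimodality cannot simply be dropped from Theorem 7. The next example has one parameter, and the location of its MAP point is determined to any prescribed accuracy by a fixed gap in the cost.

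**Theorem 11 (No compression without unimodality).** *Let $n=1$ and $N<k$. There is $c=c(N)>0$ such that, for every sufficiently small $\delta>0$, some family of smooth problems has the following properties:*

1. *$r$ and each of its derivatives are bounded uniformly over the family;*
2. *each problem has a point $u^\circ\in\{0,1\}$ such that $J(u)\ge\min J+c$ whenever $|u-u^\circ|>\delta$;*
3. *every rule of size $N$ that is admissible on the family has $\sup|\mathbb E\hat u-u^\circ|\ge c$.*

*Proof.* Put $m=N+1$ and $\mu=1/(10m)$. We use Gårding's theorem that $D_m$ has a fundamental solution $E$ supported in the negative semidefinite cone [22]; see also [23, Theorem 12.5.1].

Let $\rho_1$ be a smooth probability density supported in $\{(1+\mu)I\preceq Q\preceq(1+2\mu)I\}$. Let $\chi$ be a smooth function of $\operatorname{tr}Q$ that equals $0$ for $\operatorname{tr}Q\le m(1-2\mu)$ and $1$ for $\operatorname{tr}Q\ge m(1-\mu)$. Set $W=\chi\cdot(E*\rho_1)$.

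A point of the support of $W$ is a point of the support of $\rho_1$ minus a positive semidefinite matrix of trace at most $4m\mu$. Hence $W$ has compact support in $\{Q\succeq0.6\,I\}$. Moreover, $D_mW=\rho_1+\rho_0$, where $\rho_0$ is supported in $\{\operatorname{tr}Q\le m(1-\mu)\}$. By (4), the test function $w(X)=\operatorname{sign}(\det X)\,W(X^TX)$ satisfies

$$
\Omega w=\psi_1+\psi_0,\qquad \psi_i(X)=2^m|\det X|\,\rho_i(X^TX).
$$

Let $I_0=[-\delta,\delta]$ and $I_1=[1-\delta,1+\delta]$, with $\delta\le\mu/4$. Choose a smooth curve $b:\mathbb R\to\mathbb R^m$, constant near $\pm\infty$, with $b(1)=0$ and $|b|\ge2$ outside $I_0\cup I_1$. On $I_0$, require that $|b|\ge1$ and that $b$ visit every coordinate unit vector. Use the problems (2) with $X$ in the support of $\Omega w$. They satisfy the first property.

With $Q=X^TX$, we have $2J(u)=b(u)^TQb(u)+u^2$. This exceeds $2$ outside $I_0\cup I_1$. Its minimum on $I_1$ lies between $(1-\delta)^2$ and $1$. Its minimum on $I_0$ is at least $1+\mu$ for $X\in\operatorname{supp}\psi_1$. For $X\in\operatorname{supp}\psi_0$, some diagonal entry of $Q$ is at most $1-\mu$, so that minimum is at most $1-\mu+\delta^2$. The second property follows for $c\le\mu/4$, with $u^\circ=i$ on $\operatorname{supp}\psi_i$.

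Finally, $\int u^\circ\,\Omega w=\int\psi_1>0$. By Proposition 1, every admissible rule satisfies $\sup|\mathbb E\hat u-u^\circ|\ge\int\psi_1\big/\int|\Omega w|$, and this ratio does not depend on $\delta$. ∎

## 7 Conclusions

We determined how far the interchange of averaging and minimization proposed in [1] can be repaired at a fixed sketch size. On the unimodal classes $\mathcal U_R$, exactly $\min(k,n+1)$ sketch vectors per solve are needed for arbitrarily small bias. With fewer, the worst-case bias approaches that of the prior mean as $R$ grows. With any fixed $N\ge n+1$, the best error that holds for all data dimensions has order $(\log M)^{-s}$, far slower than the Monte Carlo rate. With several local minima, all $k$ vectors may be needed.

The rule of Section 4 integrates over a ball in parameter space and has a large variance. Its purpose is to show that the lower bounds are sharp. Those bounds concern plain averages of independent, identically distributed solves used to estimate the MAP point. They do not apply to methods that pool the sketched costs before minimizing, normalize weights across solves, or use unbounded sketch sizes, and they do not address posterior sampling.

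## References

1. Wittmer J, Krishnanunni CG, Nguyen HV, Bui-Thanh T. On unifying randomized methods for inverse problems. Inverse Problems, 2023. arXiv:2301.11156.
2. Le EB, Myers A, Bui-Thanh T, Nguyen QP. A data-scalable randomized misfit approach for solving large-scale PDE-constrained inverse problems. Inverse Problems, 2017. arXiv:1603.01562.
3. Wang K, Bui-Thanh T, Ghattas O. A randomized maximum a posteriori method for posterior sampling of high dimensional nonlinear Bayesian inverse problems. SIAM J Sci Comput, 2018. arXiv:1602.03658.
4. Wang S, Gittens A, Mahoney MW. Sketched ridge regression: optimization perspective, statistical perspective, and model averaging. arXiv:1702.04837.
5. Bartan B, Pilanci M. Distributed sketching for randomized optimization: exact characterization, concentration and lower bounds. arXiv:2203.09755.
6. Dereziński M, Bartan B, Pilanci M, Mahoney MW. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. arXiv:2007.01327.
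7. Garg S, Tan K, Dereziński M. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.
8. Romanov E, Zhang F, Pilanci M. Newton meets Marchenko–Pastur: massively parallel second-order optimization with Hessian sketching and debiasing. arXiv:2410.01374.
9. Liu Y, Schäfer F. Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.
10. Zhang Y, Duchi JC, Wainwright MJ. Communication-efficient algorithms for statistical optimization. J Mach Learn Res, 2013.
11. Shamir O, Srebro N, Zhang T. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
12. Blanchet JH, Glynn PW. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
13. Dereziński M, Mahoney MW. Distributed estimation of the inverse Hessian by determinantal averaging. NeurIPS, 2019.
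14. Gonzalez FB, Kakehi T. Invariant differential operators and the range of the matrix Radon transform. J Funct Anal, 2006.
15. Braverman M, Hazan E, Simchowitz M, Woodworth B. The gradient complexity of linear regression. arXiv:1911.02212.
16. Lehmann EL, Romano JP. Testing Statistical Hypotheses. 3rd ed. Springer, 2005.
17. Azaïs JM, Wschebor M. Level Sets and Extrema of Random Processes and Fields. Wiley, 2009.
18. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. Probab Theory Relat Fields, 1999.
19. Faraut J, Korányi A. Analysis on Symmetric Cones. Oxford University Press, 1994.
20. Muirhead RJ. Aspects of Multivariate Statistical Theory. Wiley, 1982.
21. Vershynin R. High-Dimensional Probability. Cambridge University Press, 2018.
22. Gårding L. The solution of Cauchy's problem for two totally hyperbolic linear differential equations by means of Riesz integrals. Ann of Math, 1947.
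23. Hörmander L. The Analysis of Linear Partial Differential Operators II. Springer, 1983.
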